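# Seed Selection When Exposure Turns Adverse: The Optimal Approximation Exponent under Vanishing Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal influence maximization values a seed set through a beneficial and an adverse exposure response, both concave. Its selection guarantee assumes an approximate optimizer. We determine how good that optimizer can be for a broad class of signed responses. We assume that the two responses have the same sources and that own activation has nonnegative value. The shared net response $h$ is positive at one exposure, changes sign once, and has a negative tail of order $k^\theta$ with $0\le\theta<1$. Let $\gamma\in(\theta,1)$ be the index at which $h$ has mean zero under the Sibuya distribution.

For budget $K$, a polynomial-time algorithm attains ratio $\Omega(K^{-\gamma-O(\lambda^\gamma)})$ when each node's outgoing edge probabilities sum to at most a small $\lambda$. For in-degree at most $\Delta$ and sufficiently small $\lambda K^2$, it attains $\Omega(\Delta^{-\gamma})$. The second ratio is optimal up to a constant factor unless $\mathrm P=\mathrm{NP}$. The exponent in $K$ is optimal as $\lambda\to0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Every exponent in $(0,1)$ occurs. If the sources may differ, or if individual edge probabilities are bounded only by a fixed constant, ratio $n^{-1+\delta}$ is NP-hard on $n$ nodes.

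## 1 Introduction

A message that helps on first contact can become a burden when it arrives from many directions. Cao et al. (2026) bring this effect into seed selection. In their model of causal influence maximization (CIM), a cascade runs to its final state. Each individual then receives a concave benefit and pays a concave cost, both determined by counts of active contacts. Under weak propagation they approximate the resulting welfare by a surrogate based on expected exposures, and they show how to estimate that surrogate.

The remaining step is to choose the seeds. Their Corollary D.2 converts a $\rho$-approximate optimizer of estimated welfare into a guarantee for true welfare. For signed responses they leave $\rho$ as an assumption and use greedy selection as a heuristic. We ask which values of $\rho$ are attainable in polynomial time.

Suppose an agency recruits messengers whose audiences overlap. A person who hears from one or two messengers benefits, while a person who hears from twenty is worse off than one who hears from none. Welfare is a difference of two submodular functions, and such differences are inapproximable in general (Iyer and Bilmes, 2012). Here, however, every harmed person would have benefited from a smaller campaign. A harmful seed set therefore contains useful subsets. The difficulty is that different people need the campaign reduced by different factors.

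This conflict has an exact solution. Let $h(k)$ be the net response to $k$ active contacts. The governing quantity is the root $\gamma$ of

$$
\sum_{k\ge1}\frac{(1-\gamma)(2-\gamma)\cdots(k-1-\gamma)}{k!}\,h(k)=0. \tag{1}
$$

One subsampling identity gives both an algorithm and a matching lower bound. Applied to seed sets, it finds a subset that retains a polynomial fraction of the attainable welfare. Applied to source sets, it builds an audience whose gains and losses almost cancel under every seed set.

We prove three results for responses satisfying Assumptions 3.1 and 3.2.

1. Under weak propagation, subsampling a greedy set attains ratio $\Omega(K^{-\gamma-O(\lambda^\gamma)})$. When $\lambda K^2$ is small, it attains $\Omega(\min\{K,\Delta\}^{-\gamma})$ (Theorem 4.3).
2. Under standard complexity assumptions, the ratio in $\Delta$ cannot be improved beyond a constant factor, and the exponent $\gamma$ in $K$ cannot be reduced. This holds for arbitrarily small edge probabilities and on instances where the surrogate is exact (Theorem 4.5).
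3. Ratio $n^{-1+\delta}$ is NP-hard if we drop either the common sources or the bound on total outgoing probability (Theorem 4.6).

On the same response class, the greedy rule of CIM has worst-case ratio $O(1/K)$ (Section 5).

## 2 Related Work

**Concave coverage.** Greedy selection attains ratio $1-1/e$ for monotone submodular objectives, including expected spread (Nemhauser et al., 1978; Kempe et al., 2003). The closest exact result is that of Barman, Fawzi, and Fermé (2021). For a nondecreasing, concave, sublinear response $h$, they show that the optimal ratio for $\sum_i h(|S\cap N_i|)$ is $\min_{k\ge1}\mathbb E[h(\mathrm{Poi}(k))]/h(k)$. Our responses become negative. The optimal ratio then decays polynomially, and the Sibuya law takes the place of the Poisson law.

**Unique coverage.** Demaine et al. (2008) study the response $h(k)=\mathbb I(k=1)$ and obtain a logarithmic approximation by subsampling a cover. Guruswami and Lee (2017) prove nearly matching NP-hardness. We take the idea of subsampling from this work. In unique coverage, excess exposure forfeits a gain but causes no loss, so one can select a single scale and ignore the others. With losses, all scales must be balanced together.

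**Objectives with costs.** Harshaw et al. (2019) give guarantees for a monotone submodular benefit minus a modular cost. Iyer and Bilmes (2012) prove inapproximability for general differences of submodular functions, and Abebe et al. (2018) prove hardness for a budgeted model of overexposure. Theorem 4.6 is in the spirit of these negative results. To our knowledge, no earlier work determines the approximation exponent of a fixed response that changes sign.

**Tools.** The distribution in (1) is due to Sibuya (1979), and its invariance under thinning is classical. Lemma 4.2 uses a finite version of that invariance. The only hardness result we import is the gap version of Max-Cut, stated in Appendix B.4.

## 3 Problem Formulation

### 3.1 Cascades and welfare

Let $G=(V,E)$ be a directed graph on $n$ nodes. Each edge $(u,v)$ is live independently with probability $p_{uv}\ge0$. Given a seed set $S$, put $z_i(S)=1$ if a live path leads from $S$ to $i$, and $z_i(S)=0$ otherwise. Seeds are active.

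Let $N_i$ be the in-neighborhood of $i$, and let $K_i(S)=\sum_{j\in N_i}z_j(S)$. Write $\Delta\ge1$ for a bound on all $|N_i|$, and set

$$
\lambda:=\max_u\sum_v p_{uv}.
$$

If the graph is fixed and the largest edge probability tends to zero, as in the structural analysis of Cao et al., then $\lambda\to0$.

**Assumption 3.1 (Coincident channels).** Both exposure channels of node $i$ have source set $N_i$. Its outcome is $\alpha z_i+h(K_i)$, where $\alpha\ge0$ and $h=f^+-f^-$. The functions $f^\pm:\mathbb Z_{\ge0}\to\mathbb R$ are nondecreasing, concave, and zero at zero.

We extend functions on the integers by linear interpolation. The welfare, the expected-exposure surrogate, and the welfare without propagation are

$$
\begin{aligned}
F(S)&=\sum_i\mathbb E\big[\alpha z_i(S)+h(K_i(S))\big],\\
\widetilde F(S)&=\sum_i\big[\alpha\,\mathbb Ez_i(S)+h(\mathbb EK_i(S))\big],\\
F_0(S)&=\alpha|S|+\sum_i h(|S\cap N_i|).
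\end{aligned}
$$

For a budget $1\le K\le n$, let $\mathrm{OPT}=\max_{|S|\le K}F(S)$. This is nonnegative because the empty set is feasible. An algorithm has ratio $\rho$ if it returns a feasible $\widehat S$ with $F(\widehat S)\ge\rho\,\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$.

### 3.2 Responses that turn adverse

**Assumption 3.2 (One sign change and a sublinear tail).**

1. We have $h(1)>0$. For some $k_0\ge1$, $h(k)\ge0$ when $k\le k_0$ and $h(k)\le0$ when $k>k_0$.
2. For some $\theta\in[0,1)$ and $L,c_0>0$, we have $f^+(k)+f^-(k)\le Lk^\theta$ for all $k\ge1$, and $h(k)\le-c_0k^\theta$ for all sufficiently large $k$.

The case $\theta=0$ describes a saturating cost that eventually exceeds a saturating benefit. Section 5 checks the assumption for two response families used by Cao et al. Define the concave envelope bound

$$
\phi(0)=0,\qquad \phi(k)=Lk^\theta\quad(k\ge1).
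$$

The response is fixed and is not part of the input. Constants $c,C$ and asymptotic notation depend only on $\alpha$ and the response, unless stated otherwise. The algorithm uses exact arithmetic on values of $h$ and $\phi$. For the reductions, we assume that $h(k)$ can be computed to accuracy $1/t$ in time polynomial in $k$ and $t$.

## 4 Framework and theoretical analysis

We first define the exponent and state the subsampling identity. We then use the identity to select seeds and to construct hard instances. All proofs are in Appendix B.

### 4.1 The exponent

For $t\in[0,1]$, put

$$
a_k(t)=\frac1k\prod_{l=1}^{k-1}\Big(1-\frac tl\Big),\qquad M(t)=\sum_{k\ge1}a_k(t)h(k).
$$

For $t>0$, the numbers $t\,a_k(t)$ form the Sibuya distribution, whose generating function is $1-(1-z)^t$.

**Lemma 4.1 (Unique root).** Under Assumption 3.2, $M$ has exactly one zero $\gamma$ in $(\theta,1)$. It is positive on $(\gamma,1)$.

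From now on, write $a_k=a_k(\gamma)$ and define

$$
r_m=\prod_{l=1}^m\Big(1-\frac\gamma l\Big)^{-1},\qquad u(m)=r_m\sum_{k=1}^m a_kh(k),\qquad u(0)=0.
$$

Then $a_k\asymp k^{-1-\gamma}$, $r_m\asymp m^\gamma$, and $\sum_k a_k=1/\gamma$.

**Lemma 4.2 (Subsampling identity).** Let $T\subseteq B$, with $|T|=m$ and $|B|=b\ge1$. Let $J_j$ be a uniform $j$-element subset of $B$, and let $B_x$ retain each element of $B$ independently with probability $x$. Then

$$
r_b\sum_{j=1}^b a_j\,\mathbb E\,h(|T\cap J_j|)
=\int_0^1\mathbb E\,h(|T\cap B_x|)\,\frac{dx}{x^{1+\gamma}}
=u(m). \tag{2}
$$

Moreover, $c\,\phi(m)\le u(m)\le C\phi(m)$ for every $m\ge0$.

Thus a subset of Sibuya-distributed size gives an expected response of order $b^{-\gamma}\phi(m)$. The algorithm uses the fact that this is nonnegative for every $m$. The lower bound uses the fact that it is small for every $m$.

### 4.2 Seed selection

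For $y\in[0,1]^V$, define

$$
\Phi(y)=\alpha\|y\|_1+\sum_i\phi\Big(\sum_{v\in N_i}y_v\Big).
$$

We identify sets with their indicator vectors. On sets, $\Phi$ is monotone and submodular.

**Algorithm 1 (Subsampled greedy).**

1. Run greedy on $\Phi$ to obtain $S_1\subset\cdots\subset S_K$. Put $g(0)=0$ and $g(s)=\Phi(S_s)$, interpolated linearly.
2. For $1\le j\le s\le K$, let $\mu_{s,j}$ be the average of $F_0$ over the $j$-element subsets of $S_s$. Use conditional expectations to find such a subset $T_{s,j}$ with $F_0(T_{s,j})\ge\mu_{s,j}$.
3. Among these sets and the empty set, return one that maximizes the score $F_0(T)-2g(2\lambda|T|)$.

The conditional expectations in step 2 are sums over hypergeometric distributions, so the algorithm runs in polynomial time. It needs no cascade simulations and does not use $\gamma$.

**Theorem 4.3 (Approximation guarantee).** Under Assumptions 3.1 and 3.2, there are constants $c,C,\lambda_0>0$ such that Algorithm 1 satisfies the following.

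(a) If $\lambda\le\lambda_0$, then
$$F(\widehat S)\ge c\,K^{-\gamma-C\lambda^\gamma}\,\mathrm{OPT}.$$

(b) If $\lambda\le\lambda_0K^{-2}$, then
$$F(\widehat S)\ge c\,\min\{K,\Delta\}^{-\gamma}\,\mathrm{OPT}.$$

Both statements also hold with $F$ and its optimum replaced by $\widetilde F$ and its optimum.

The condition in part (a) is independent of the network size and the budget. The guarantee also survives estimation error.

**Corollary 4.4 (Estimated responses).** Keep step 1 unchanged. In steps 2 and 3, replace $F_0$ by a fitted objective of the same form whose error is at most $\zeta$ on every feasible set. Then the bounds of Theorem 4.3 hold after subtracting $2\zeta$ from their right-hand sides.

### 4.3 The matching lower bound

**Theorem 4.5 (Optimality of the exponent).** Fix any outcome model satisfying Assumptions 3.1 and 3.2.

(a) There is a constant $C$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to attain ratio $C\Delta^{-\gamma}$ on graphs of in-degree at most $\Delta$.

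(b) For every $\delta>0$, no randomized polynomial-time algorithm attains ratio $K^{-\gamma+\delta}$ for all sufficiently large $K$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The hard instances are bipartite and satisfy $F=\widetilde F$. Their edge probabilities may be any values in $[0,1/|E|]$, or any values at all if $\alpha=0$.

The edge probabilities can therefore be made small enough for Theorem 4.3(b). In that regime the optimal polynomial-time ratio is $\Theta(\Delta^{-\gamma})$ unless $\mathrm P=\mathrm{NP}$. Better estimation or a more accurate surrogate cannot improve it, since the responses are known and the surrogate has no error on these instances.

The proof gives observers source sets of Sibuya-distributed size within a pool of candidate seeds. By (2), their total welfare is nearly zero for every seed set. Removing some observers then acts like adding observers of negative weight. This lets us encode a polynomial whose maximum is either zero or bounded away from zero.

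### 4.4 Beyond coincident channels and weak total propagation

**Theorem 4.6 (Loss of the guarantee).** Fix a response satisfying Assumption 3.2, $\alpha\ge0$, and $\delta\in(0,1)$. It is NP-hard to attain ratio $n^{-1+\delta}$, for either $F$ or $\widetilde F$, in each of the following settings.

(a) There is no propagation, and Assumption 3.1 is relaxed so that some nodes have an empty beneficial source set.

(b) Assumption 3.1 holds, and propagation is restricted only by $p_{uv}\le\varepsilon$ for a fixed $\varepsilon\in(0,1]$.

In both settings the source sets have bounded size. In (b), the bound depends on $\varepsilon$.

In both constructions a single seed can cause net harm, so subsampling no longer removes the losses. Part (b) shows that small individual edge probabilities cannot replace the condition on $\lambda$.

## 5 Examples

**Saturating benefit and cost.** The information-and-attention example of Cao et al. can be written as

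$$
f^\pm(k)=\beta^\pm\big(1-(1-\eta^\pm)^k\big),\qquad 0<\eta^\pm<1.
$$

Suppose $\beta^->\beta^+>0$ and $\beta^+\eta^+>\beta^-\eta^-$. The first exposure is then beneficial, and saturation is adverse. As a combination of three exponentials, $h$ has at most two real zeros, one of which is $0$. Hence Assumption 3.2 holds with $\theta=0$. The Sibuya generating function gives $tM(t)=\beta^+(\eta^+)^t-\beta^-(\eta^-)^t$, so

$$
\gamma=\frac{\log(\beta^-/\beta^+)}{\log(\eta^+/\eta^-)}.
$$

Every value in $(0,1)$ occurs. For example, $h(k)=(1-5^{-k})-2(1-(4/5)^k)$ is positive for one, two, or three exposures and negative thereafter. Its optimal ratio is $\Theta(\Delta^{-1/2})$.

**Logarithmic benefit and square-root cost.** The simulations of Cao et al. use $h(k)=\beta^+\log(1+k)-\beta^-\sqrt k$, with $\beta^+\ge0.5$ and, almost surely, $0<\beta^-\le0.3$. Here $h(1)>0$, and $\log(1+k)/\sqrt k$ is unimodal. Assumption 3.2 holds with $\theta=1/2$, so the exponent lies strictly between $1/2$ and $1$.

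**Greedy selection on welfare.** For any response satisfying Assumption 3.2, choose $k\ge1$ with $h(k+1)<h(k)$ and an integer $R$ with $R(h(k)-h(k+1))>h(1)$. Take $K$ candidates and no propagation. Give each candidate $K$ private observers, and add $RK$ observers whose source set contains all the candidates.

Once $k$ candidates are selected, another candidate has marginal gain below $\alpha$, while seeding an observer has gain $\alpha$. Greedy therefore selects at most $k$ candidates, and every prefix of its output has welfare $O(K)$. Selecting all candidates gives at least $K^2h(1)+RKh(K)=\Omega(K^2)$. Greedy has ratio $O(1/K)$ here, whereas Algorithm 1 guarantees $\Omega(K^{-\gamma})$.

## 6 Conclusion

For coincident exposure channels with one sign change and a sublinear power tail, the root of (1) determines the approximability of welfare as propagation vanishes. The same Sibuya identity extracts welfare from a greedy set and cancels it in the hard instances. This supplies a guaranteed optimizer for this class of signed CIM objectives and shows how far its ratio can be improved.

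## Appendix A. Limitations

The results are worst-case and asymptotic, with constants that depend on the response. In the simulations of Cao et al., the sign change occurs only beyond 36 exposures. Our bounds make no prediction about their runs with $K=15$.

For fixed $\lambda>0$, our upper and lower exponents in $K$ differ by $O(\lambda^\gamma)$. We do not know whether the optimal exponent grows with $\lambda$. Responses with several sign changes are not covered.

## Appendix B. Proofs

### B.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* For fixed $t\in[0,1)$, we have $a_k(t)\asymp k^{-1-t}$. Each $a_k(t)$ is continuous and nonincreasing in $t$, and $|h(k)|\le Lk^\theta$. The series therefore converges uniformly on $[t_1,1]$ for every $t_1>\theta$. Thus $M$ is continuous on $(\theta,1]$, with $M(1)=h(1)>0$.

As $t\downarrow\theta$, monotone convergence and $h(k)\le-c_0k^\theta$ give $M(t)\to-\infty$. Hence a zero exists.

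For $t<1$, the ratio $a_k(t)/a_{k_0}(t)$ is increasing in $t$ when $k<k_0$ and strictly decreasing when $k>k_0$. By the sign pattern of $h$, every term of $M(t)/a_{k_0}(t)$ is nondecreasing, and some are strictly increasing. This proves uniqueness and positivity beyond the zero. ∎

*Proof of Lemma 4.2.* For $1\le k\le m$, the beta integral gives

$$
\int_0^1\binom mk x^k(1-x)^{m-k}\frac{dx}{x^{1+\gamma}}
=\frac{m!\,\Gamma(k-\gamma)}{k!\,\Gamma(m+1-\gamma)}=r_ma_k. \tag{3}
$$

Since $|T\cap B_x|$ is binomial with parameters $m$ and $x$, and $h(0)=0$, the integral in (2) equals $u(m)$. Conditional on $|B_x|=j$, the set $B_x$ is distributed as $J_j$. Applying (3) with $(b,j)$ in place of $(m,k)$ gives the first equality in (2).

For $1\le m\le k_0$, the sum $\sum_{k\le m}a_kh(k)$ is at least $h(1)>0$. For $m\ge k_0$, the equation $M(\gamma)=0$ gives

$$
\sum_{k\le m}a_kh(k)=\sum_{k>m}a_k|h(k)|\asymp m^{\theta-\gamma}.
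$$

Multiplying by $r_m\asymp m^\gamma$ shows that $u(m)\asymp m^\theta$ for $m\ge1$. At $m=0$, both $u$ and $\phi$ vanish. ∎

### B.2 The effect of propagation

**Lemma B.1.** Suppose $\lambda\le1/2$. The function $g$ is nondecreasing and concave. Every feasible $T$ satisfies

$$
|F(T)-F_0(T)|\le2g(2\lambda|T|),
$$

and $\mathrm{OPT}\le4g(K)$. The same statements hold for $\widetilde F$.

*Proof.* Greedy marginal gains are nonnegative and nonincreasing, which gives the first claim. We next show that

$$
\Phi(y)\le2g(t)\qquad\text{whenever }y\in[0,1]^V\text{ and }\|y\|_1\le t\le K. \tag{4}
$$

This is immediate for $t=0$. Otherwise let $s=\lceil t\rceil-1$, with $S_0=\varnothing$. Monotonicity and concavity of $\phi$ give

$$
\begin{aligned}
\Phi(y)&\le\Phi(y\vee\mathbf 1_{S_s})\\
&\le g(s)+\sum_{v\notin S_s}y_v\big[\Phi(S_s\cup\{v\})-\Phi(S_s)\big]\\
&\le g(s)+t\,[g(s+1)-g(s)].
\end{aligned}
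$$

Each of the last two terms is at most $g(t)$, by monotonicity and concavity of $g$. This proves (4).

Now put $y_v=\mathbb Ez_v(T)$ for $v\notin T$, and $y_v=0$ for $v\in T$. Summing over live paths that start in $T$ yields

$$
\|y\|_1\le|T|\sum_{\ell\ge1}\lambda^\ell\le2\lambda|T|.
$$

For real $m,w\ge0$, subadditivity of $f^\pm$ gives

$$
|h(m+w)-h(m)|\le f^+(w)+f^-(w)\le\phi(w).
$$

Apply this with $m=|T\cap N_i|$. For $F$, take $w$ to be the number of active non-seed sources and use Jensen's inequality. For $\widetilde F$, take $w$ to be the mean of that number. In either case the total difference from $F_0(T)$ is at most $\Phi(y)\le2g(2\lambda|T|)$.

Finally, $F_0(T)\le\Phi(T)\le2g(K)$ by (4). Adding the propagation bound gives $\mathrm{OPT}\le4g(K)$. ∎

### B.3 Proofs of Theorem 4.3 and Corollary 4.4

Take $\lambda_0\le1/2$. By Lemma B.1, the score in step 3 is a lower bound on both $F$ and $\widetilde F$, and both optima are at most $4g(K)$. It suffices to compare the largest score with $g(K)$.

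Fix $s$ and write $m_i=|S_s\cap N_i|$. Let $\Theta_s(x)$ be the expectation of $F_0$ when each element of $S_s$ is retained independently with probability $x$. Apply Lemma 4.2 to each $S_s\cap N_i$. Each own-activation term is evaluated by (3) with $m=k=1$. We obtain

$$
r_s\sum_{j=1}^s a_j\mu_{s,j}
=\int_0^1\Theta_s(x)\frac{dx}{x^{1+\gamma}}
=\frac{\alpha s}{1-\gamma}+\sum_i u(m_i)
\ge c\,g(s). \tag{5}
$$

*Part (b).* Take $s=K$ and $D=\min\{K,\Delta\}$, so that every $m_i\le D$. Put $\mu^*=\max\{0,\mu_{K,1},\ldots,\mu_{K,K}\}$. Conditioning on the retained size shows that $\Theta_K(x)\le\mu^*$ for all $x$.

Let $X$ be binomial with parameters $m$ and $x$. Since $|h(k)|\le Lk$ and $\mathbb E[X\,\mathbb I(X\ge2)]\le m^2x^2$,

$$
h(1)mx-2Lm^2x^2\le\mathbb Eh(X)\le Lmx.
$$

At $x_0=h(1)/(4LD)$, the lower bound gives

$$
\mu^*\ge\Theta_K(x_0)\ge x_0\Big(\alpha K+\frac{h(1)}2\sum_i m_i\Big).
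$$

The upper bound then gives $\Theta_K(x)\le CDx\,\mu^*$. Substituting in (5),

$$
c\,g(K)\le\mu^*\int_0^1\min\{1,CDx\}\frac{dx}{x^{1+\gamma}}\le C'D^\gamma\mu^*.
$$

When $\lambda\le\lambda_0K^{-2}$, the amount subtracted in any score is at most

$$
4\lambda K\,g(1)\le4\lambda_0K^{-1}g(K)\le4\lambda_0D^{-\gamma}g(K).
$$

For small enough $\lambda_0$, the largest score is therefore at least $c'D^{-\gamma}g(K)$.

*Part (a).* The case $\lambda=0$ follows from (b). Otherwise put $\delta=C_1\lambda^\gamma$ and $\gamma'=\gamma+\delta$, where $C_1$ is fixed below. We then choose $\lambda_0$ small enough that $\gamma'\le1$.

Choose $s\in\{1,\ldots,K\}$ to maximize $g(s)/s^{\gamma'}$. Then

$$
g(t)\le g(s)(t/s)^{\gamma'}\qquad(0\le t\le K).
$$

This holds at integers by the choice of $s$, and between integers because the right side is concave. Using $a_j\le Cj^{-1-\gamma}$ and $\sum_{j\le s}j^{\delta-1}\le s^\delta/\delta$, we obtain

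$$
\sum_{j=1}^s a_j\cdot2g(2\lambda j)\le C_2\,\frac{\lambda^\gamma}{\delta}\,s^{-\gamma}g(s),
$$

where $C_2$ does not depend on $C_1$. On the other hand, (5) gives $\sum_j a_j\mu_{s,j}\ge c_1s^{-\gamma}g(s)$. Set $C_1=2C_2/c_1$. Since $\sum_j a_j\le1/\gamma$, some $T_{s,j}$ has score at least

$$
\frac{\gamma c_1}2\,s^{-\gamma}g(s)
\ge\frac{\gamma c_1}2\,s^{-\gamma'}g(s)
\ge\frac{\gamma c_1}2\,K^{-\gamma'}g(K).
$$

This proves Theorem 4.3. ∎

For Corollary 4.4, each fitted average is at least $\mu_{s,j}-\zeta$. The largest fitted score is thus at most $\zeta$ below the lower bounds just proved. The true score of the returned set is at most $\zeta$ below its fitted score. ∎

### B.4 Encoding a polynomial with nonnegative weights

We use the following consequence of the PCP theorem (Papadimitriou and Yannakakis, 1991; Arora et al., 1998; see also Håstad, 2001).

> There are rational constants $0<c_N<c_Y<1$ for which it is NP-hard to distinguish loopless multigraphs having a cut with at least a $c_Y$ fraction of the edges from those in which every cut has at most a $c_N$ fraction.

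Call these the YES and NO cases, and put $\tau=c_Y-c_N$. Fix such a multigraph, with $e$ edges.

Let $d\ge2$ be the least integer with $h(d)\ne dh(1)$. It exists because $h$ eventually becomes negative. Put $\kappa=h(d)-dh(1)\ne0$. Introduce a variable $x_v$ for each vertex, together with variables $y_0,\ldots,y_{d-2}$, and define

$$
Q=\frac{y_1\cdots y_{d-2}}{e}\sum_{\text{edges }vw}\big(y_0x_v+y_0x_w-2x_vx_w\big)-c_Ny_0.
$$

The empty product is one. Since $Q$ is multilinear, its maximum over the unit cube is attained at a Boolean point. At a Boolean point where some $y_j$ is zero, $Q\le0$. If all $y_j$ are one, $Q$ equals the fraction of edges cut by $x$, minus $c_N$. Hence

$$
Q\ge\tau\text{ at some Boolean point in the YES case},\qquad
Q\le0\text{ on the cube in the NO case}. \tag{6}
$$

Let $n_0$ be the number of variables, and fix $b\ge d$. Represent each variable by its own group of $b$ *candidates*. For a seed set $S$, give each variable the fraction of its group that is seeded, and denote the resulting value by $Q(S)$.

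A *pool* is a union of between one and $d$ groups. For a pool $B$, let $m_B=|S\cap B|$ and

$$
h_{B,j}(S)=\mathbb E\,h(|S\cap J|),
$$

where $J$ is a uniform $j$-element subset of $B$.

**Lemma B.2.** There are $O(e)$ pools, numbers $t_B\ge0$, and weights $w_{B,j}\ge0$, with $\sum_B t_B=O(1)$ and $\sum_{B,j}w_{B,j}=O(1)$, such that $\Psi=\sum_{B,j}w_{B,j}h_{B,j}$ satisfies

$$
|\Psi(S)-Q(S)|\le C_3\,b^{-\gamma}\sum_B t_B\,\phi(m_B)\qquad\text{for every }S. \tag{7}
$$

The constants do not depend on $b$ or on the multigraph.

*Proof.* Write $\xi_B=m_B/|B|$. Apply the polarization identity

$$
z_1\cdots z_d=\frac1{d!}\sum_{\varnothing\ne I\subseteq[d]}(-1)^{d-|I|}\Big(\sum_{i\in I}z_i\Big)^d
$$

to each degree-$d$ monomial of $Q$. The groups have equal sizes, so each inner sum equals $|I|\,\xi_B$ for a pool $B$. The absolute coefficients of $Q$ sum to at most five. Consequently,

$$
Q=\sum_B\big(\mu_B\xi_B+\nu_B\xi_B^d\big)
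$$

over $O(e)$ pools, where $t_B:=|\mu_B|+|\nu_B|$ has bounded sum.

By the choice of $d$,

$$
h_{B,1}=h(1)\xi_B,\qquad
h_{B,d}=d\,h_{B,1}+\kappa\,\frac{(m_B)_d}{(|B|)_d},
$$

where $(m)_d$ is the falling factorial. Comparing sampling with and without replacement shows that the last fraction differs from $\xi_B^d$ by at most $d^2/b$. The difference is zero when $m_B=0$.

The contribution of $B$ to $Q$ is therefore a signed combination of $h_{B,1}$ and $h_{B,d}$, with coefficients $O(t_B)$ and error $O(t_B\phi(m_B)/b)$. Add to this combination

$$
C\,t_B\sum_{j=1}^{|B|}a_jh_{B,j}=C\,t_B\,\frac{u(m_B)}{r_{|B|}},
$$

where the equality is Lemma 4.2. Since $a_1,a_d>0$, a sufficiently large constant $C$ makes every coefficient nonnegative. The added value is $O(t_Bb^{-\gamma}\phi(m_B))$, and the added weight is at most $Ct_B/\gamma$. Summing over pools proves the lemma. ∎

**Numerical precision.** The reductions below need these weights only to inverse-polynomial accuracy, which is available in polynomial time. Near $\gamma$, the tail of the series for $M$ decays polynomially. Also, $M(t)/a_{k_0}(t)$ increases at a rate bounded away from zero there: all its terms are nondecreasing, and any one negative term supplies such a rate. Bisection therefore computes $\gamma$, and then the weights, to the required accuracy.

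### B.5 Proof of Theorem 4.5

Put $A=C_3L/c_0$ and define

$$
\Psi'(S)=\Psi(S)+A\,b^{-\gamma}\sum_B t_B\,h(m_B).
$$

The added terms correspond to source sets equal to whole pools, so all weights remain nonnegative and have bounded sum. For large $m$, we have $C_3\phi(m)+Ah(m)\le0$. This expression is therefore bounded above over all $m$. Since also $|h(m_B)|\le\phi(m_B)\le L(db)^\theta$, inequality (7) gives

$$
Q(S)-Cb^{\theta-\gamma}\le\Psi'(S)\le Q(S)+Cb^{-\gamma}. \tag{8}
$$

Expanding the averages, write $\Psi'(S)=\sum_J w_J\,h(|S\cap J|)$. Here $w_J\ge0$, $|J|\le db$, and $Z:=\sum_J w_J=O(1)$.

An *observer* of $J$ is a new node with in-neighborhood $J$ and no outgoing edges. Candidates have no incoming edges. All exposure counts are then deterministic given the seeds, so $F=\widetilde F$. Set the budget to $K=n_0b$, the number of candidates. If all edge probabilities are at most $1/|E|$, own activation contributes at most $\alpha(K+1)$ in total. This includes any seeds placed on observers. If $\alpha=0$, the edge probabilities do not affect welfare.

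*Part (a).* Take $b=\lfloor\Delta/d\rfloor$. There are $O(2^\Delta e)$ sets $J$ of positive weight. For each one, create $\lfloor Ww_J\rfloor$ observers. For fixed $\Delta$, a polynomially large $W$ makes the rounding error and the own-activation terms at most $Wb^{-\gamma}$ in total.

Because $\theta<\gamma$, equations (6) and (8) show that, for sufficiently large $\Delta$,

$$
\mathrm{OPT}\ge W\tau/2\quad\text{in the YES case},\qquad
\mathrm{OPT}\le CWb^{-\gamma}\quad\text{in the NO case}.
$$

The welfare of a given seed set can be evaluated in polynomial time on these instances. An algorithm with ratio $C'\Delta^{-\gamma}$, for a sufficiently large constant $C'$, would therefore distinguish the two cases.

*Part (b).* We may assume $\delta<1$. Take $b=\lceil n_0^{1/\delta}\rceil$, so that $K\le b^{1+\delta}$. Create $W=K^6$ observers by drawing their source sets independently with probabilities $w_J/Z$. Each draw takes polynomial time: choose a pool and a size, and then choose a uniform subset of that size.

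Each observer's response has absolute value at most $LK$. By Hoeffding's inequality and a union bound over the $2^K$ sets of candidates, their average response is within $1/b$ of $\Psi'(S)/Z$ for all $S$, except with probability at most

$$
2^{K+1}\exp\!\Big(-\frac{W}{2L^2K^2b^2}\Big)=o(1).
$$

On this event, $(Z/W)F(S)=\Psi'(S)+O(1/b)$ uniformly over feasible $S$. By (6) and (8), the ratio between the NO upper bound and the YES lower bound is

$$
O(b^{-\gamma})=O\big(K^{-\gamma/(1+\delta)}\big)=o\big(K^{-\gamma+\delta}\big).
$$

A randomized algorithm with ratio $K^{-\gamma+\delta}$ would thus decide gap Max-Cut with bounded error. ∎

### B.6 Proof of Theorem 4.6

In each setting we construct a *penalty*. This is a constant number of new nodes attached to a pool. When none of these new nodes is seeded, their total welfare is a function $P(m)$ of the number $m$ of seeds in the pool, and

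$$
-C\phi(m)\le P(m)\le-c\,\phi(m)\qquad(m\ge0). \tag{9}
$$

The constants do not depend on $b$. In setting (b), they may depend on $\varepsilon$.

*Setting (a).* Use one observer whose adverse source set is the pool and whose beneficial source set is empty. Then $P=-f^-$. For large $m$, we have $f^-(m)\ge-h(m)\ge c_0m^\theta$. For every $m\ge1$, we have $f^-(m)\ge f^-(1)>0$, because $f^-$ is nondecreasing, concave, and not identically zero. Together with $f^-\le\phi$, this proves (9).

*Setting (b).* Add $R$ relay nodes, each with the whole pool as its in-neighborhood. Give these edges probability $\varepsilon$. Add $R'$ observers, each with all $R$ relays as its in-neighborhood. All edges into observers have probability zero. With $q_m=1-(1-\varepsilon)^m$, the welfare is

$$
P(m)=R\big(h(m)+\alpha q_m\big)+R'\,\mathbb E\,h\big(\mathrm{Bin}(R,q_m)\big).
$$

For the surrogate, replace the last expectation by $h(Rq_m)$.

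The function $h$ is bounded above and is at most $-c_0$ for large arguments. We can therefore choose $R$ so that both $\mathbb Eh(\mathrm{Bin}(R,q))$ and $h(Rq)$ are at most $-c_0/2$ for every $q\in[\varepsilon,1]$. Next choose $R'$ with $R'c_0/4\ge R(\max h+\alpha)$. For $m\ge1$, we then have both

$$
P(m)\le-R'c_0/4\qquad\text{and}\qquad P(m)\le Rh(m).
$$

These give the upper bound in (9). The lower bound follows from $|h|\le\phi$, and $P(0)=0$.

*The reduction.* By (7) and (9), a sufficiently large constant $A$ makes

$$
\Psi''(S)=\Psi(S)+A\,b^{-\gamma}\sum_B t_B\,P(m_B)
$$

satisfy

$$
Q(S)-Cb^{\theta-\gamma}\le\Psi''(S)\le Q(S).
$$

Fix a constant $b$ with $Cb^{\theta-\gamma}\le\tau/2$. Multiply all weights by $W$, round down, and create the corresponding numbers of observers and penalties. All edges other than those into relays have probability zero. Source sets have bounded size, and the rounding error is $O(e)$.

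Set $K=n_0b$. A seed on an observer changes welfare by at most $\alpha$. A seed on a relay changes it by at most $\alpha+R'L$. Hence, for either objective,

$$
\mathrm{OPT}\ge W\tau/2-O(e)\quad\text{in the YES case},\qquad
\mathrm{OPT}=O(K+e)\quad\text{in the NO case}.
$$

Take $W=(K+e)^{\lceil2/\delta\rceil}$. The graph has $n=O(W)$ nodes, and the ratio between the two bounds is $O(W^{-1+\delta/2})=o(n^{-1+\delta})$. Welfare can again be evaluated in polynomial time on these instances. An algorithm with ratio $n^{-1+\delta}$ would therefore distinguish the cases. ∎
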